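# Personalized PageRank Separates Well-Conditioned Density Clusters down to the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Personalized PageRank (PPR) on the $r$-neighborhood graph of $n$ samples in $\mathbb R^d$, $d\ge2$. The known theorem on consistent recovery of density clusters by PPR needs a fixed radius, and hence order $n^2$ edges. We determine how sparse the graph may be.

We assume that the density is bounded above and below near the clusters, and that the target cluster is enclosed by a moat of sufficiently low density. The second requirement is expressed by a condition number that involves neither $n$ nor $r$. Our guarantee for suitably tuned PPR covers all radii from any fixed margin above the percolation threshold up to a small constant. From any seed in the cluster's giant component, PPR returns every point of the cluster in that component and no point of any other cluster. Dilating the output gives a consistent estimator at bounded mean degree. For the undilated output, and a cluster at level $\lambda$ that has nonempty interior and near which the density is continuous, consistency has a sharp threshold at $n\lambda\nu_dr^d=\log n$, where $\nu_d$ is the volume of the unit ball. Finally, at bounded mean degree the condition number is multiplied by a percolation factor, which vanishes when the moat is subcritical.

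## 1 Introduction

Local spectral methods look for a cluster near a given seed by running a random walk that keeps returning to it. The best known of them is Personalized PageRank. For Euclidean data it is run on a neighborhood graph, and one would like the result to be a *density cluster*, that is, a connected component of an upper level set of the sampling density.

Green, Balakrishnan and Tibshirani [8] proved that PPR consistently recovers sufficiently well-conditioned density clusters. Their hypothesis becomes more demanding as the radius $r$ decreases, and if the density is positive around the cluster it fails for all small $r$. The theorem therefore concerns graphs in which each point of the cluster is adjacent to a constant fraction of the sample. They ask whether PPR degenerates as $r\to0$ [8, Remark 2].

We show that, for well-conditioned clusters in dimension $d\ge2$, it does not. Our bounds also continue to hold below the scale $nr^d\asymp\log n$ at which degrees stop concentrating. There the graph has isolated vertices, holes and dangling paths, yet we bound the PPR vector at every vertex of the giant component in the clusters.

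## 2 Background and related work

### 2.1 PPR on a neighborhood graph

Let $X=\{x_1,\dots,x_n\}$ be independent draws from a distribution $\mathbb P$ with density $f$ on $\mathbb R^d$, $d\geq2$. The graph $G_{n,r}$ joins distinct points at distance at most $r$. Write $A$ for its adjacency matrix, $D_u$ for the degree of $u$, and $D$ for the diagonal matrix of degrees. The PPR vector with seed $v$ and teleportation parameter $\alpha$ solves
$$p_v=\alpha e_v+(1-\alpha)p_vW,\qquad W=(I+D^{-1}A)/2 .$$
At an isolated vertex we put $W_{uu}=1$ and read $p_v(u)/D_u$ as $0$.

**Algorithm 1** (as in [8]). Given $r,\alpha,v$ and an interval $(L,U)$, form the sweep cuts $S_\beta=\{u:p_v(u)/D_u>\beta\}$ for $\beta\in(L,U)$. Return one of least normalized cut, denoted $\widehat C$.

Our results hold for every sweep cut in the range, so the selection rule plays no role.

### 2.2 Estimation of density clusters

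Fix $\lambda>0$. Let $\mathcal C$ be a bounded connected component of $\{f\ge\lambda\}$, and let $\mathcal C'$ be the union of the other components. For $\mathcal A\subseteq\mathbb R^d$, write $\mathcal A[X]=\mathcal A\cap X$ and $\mathcal A_t=\{x:\operatorname{dist}(x,\mathcal A)\le t\}$. Lebesgue measure is $\nu$, and $\nu_d$ is the volume of the unit ball. Following [8, 11], an estimator $\widehat C$ is *consistent* if, with probability tending to one,
$$\mathcal C[X]\subseteq\widehat C\quad\text{and}\quad\widehat C\cap\mathcal C'[X]=\emptyset. \tag{1}$$

Let $k_c=k_c(d)\in(0,\infty)$ be the critical intensity of continuum percolation. The unit-radius graph on a homogeneous Poisson process has an infinite component above this intensity, and none below it.

### 2.3 Related work

The result we improve is the consistency theorem of Green et al. (Theorem 2 of [8], Theorem 4 in the numbering of its draft appendix). It builds on the analyses of PPR by Andersen, Chung and Lang [2] and by Zhu, Lattanzi and Mirrokni [16]. Its entrywise bounds come from dividing an $\ell^1$ bound by the minimum degree, which costs a factor of order $r^{-d}$. The journal version [9] recasts the theory in terms of population functionals, again at fixed radius. Yuan, Calder and Osting [15] obtain a continuum limit for PageRank at growing degree, but do not treat recovery of density clusters.

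Percolation entered density clustering through single linkage. Hartigan [11] and Penrose [12] showed that connected components capture a positive fraction of a cluster when the cluster percolates and its surroundings do not. The subcritical case of our Theorem 3 rests on their idea. Theorems 1 and 2 allow the surroundings to percolate, in which case one component may contain several clusters. The constant in Theorem 2 is the classical one for isolated vertices (see [13]); our contribution is that PPR attains it.

Our tools come from analysis on percolation clusters. Barlow [7] proved heat kernel bounds on lattice clusters, and Andres, Deuschel and Slowik [3] carried out Moser iteration on graphs under moment conditions. We derive a Sobolev inequality by comparison with a lattice function, an idea used by Armstrong and Dario [4] and by Armstrong and Venkatraman [5]. The papers [5, 6] reach the percolation threshold for harmonic functions and Laplacian spectra. Their theorems are stated for a fixed constant intensity, with an extension to continuously varying coefficients indicated in [5]. We need estimates for a merely measurable density, uniformly from bounded degree to degree of order $n$, and we prove them here.

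### 2.4 Summary of results

All three results assume (A1) and (A2) below and suitable tuning.

1. Theorem 1 gives entrywise bounds on the PPR vector, uniformly over radii above the percolation threshold, when the condition number is small.
2. Theorem 2 adds continuity of $f$ near a cluster with nonempty interior, and locates the sharp threshold for (1).
3. Theorem 3 weakens the requirement on the condition number at bounded mean degree.

Section 4 outlines the argument, and the Appendix contains the proofs.

## 3 Main results

### 3.1 Preliminaries

Fix $\sigma>0$ and assume the following.

**(A1) Bounded density near the clusters.** $0<\lambda_\sigma\le f\le\Lambda_\sigma$ on $\mathcal C_\sigma\cup\mathcal C'_\sigma$.

**(A2) Moat.** There is a bounded set $\mathcal U\supseteq\mathcal C_\sigma$ with $\mathcal U_{\sigma/2}\cap\mathcal C'_\sigma=\emptyset$ and $\nu(\mathcal U_{\sigma/2})\le\Upsilon\nu(\mathcal C_\sigma)$. We have $f\le\Lambda_\sigma$ on $\mathcal U$, and $f\le\theta$ on the moat $\mathcal M=\mathcal U_{\sigma/2}\setminus\mathcal U$, where $0<\theta<\lambda_\sigma$.

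Fix also a margin $\delta>0$. Positive constants $c,C,c_0,c_1,C_1$ depend only on $d,\delta,\Upsilon$ and $\Lambda_\sigma/\lambda_\sigma$. The constant $b$ may also depend on $f$ and the other data in (A1)–(A2). No constant depends on $n$, $r$ or $\alpha$.

**Condition number.** Let $\rho$ be the supremum, over pairs of points of $\mathcal C$, of the length of a shortest curve joining them in $\mathcal C_{\sigma/4}$. Put
$$N=\frac{\nu(\mathcal C_\sigma)}{\sigma^d},\qquad H=1+\frac\rho\sigma,\qquad \kappa=\Big(\frac{\theta}{\lambda_\sigma}\Big)^2N^2H .$$
Covering $\mathcal C$ by small cubes shows that $H\le CN$, whatever the shape of $\mathcal C$.

**Well-initialized algorithm.** The expected volume of the subgraph induced on $\mathcal U_{\sigma/2}$ is
$$V=n(n-1)\Pr\big(x_1,x_2\in\mathcal U_{\sigma/2},\ \|x_1-x_2\|\le r\big).$$
We call Algorithm 1 *well-initialized* if
$$n\lambda_\sigma r^d\ge k_c+\delta,\qquad r\le c_0\sigma,\qquad (L,U)\subseteq\Big(\frac1{50V},\frac1{5V}\Big), \tag{2}$$
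$$C_1\kappa\ \le\ \alpha\,\frac{\sigma^2NH}{r^2}\ \le\ c_1. \tag{3}$$
Such an $\alpha$ exists exactly when $\kappa\le c_1/C_1$, and then we call $\mathcal C$ *well-conditioned*.

Finally, let $s=\sigma/(40\sqrt d)$. Let $X^*$ be the set of vertices whose component in $G_{n,r}$ has $\ell^\infty$-diameter at least $s$.

### 3.2 Recovery above the percolation threshold

**Theorem 1.** *Assume (A1) and (A2). There are constants $c_0,c_1,C_1$ such that, under (2), the following hold with probability at least $1-b/n$.*

*(a) For every $\alpha$ satisfying (3) and every seed $v\in\mathcal C_{\sigma/2}\cap X^*$,*
$$\frac{p_v(u)}{D_u}\ge\frac1{2V}\quad(u\in\mathcal C_{\sigma/2}\cap X^*),\qquad \frac{p_v(u')}{D_{u'}}\le\frac1{100V}\quad(u'\in\mathcal C'_{\sigma/2}[X]). \tag{4}$$
*Hence $\widehat C\cap\mathcal C_{\sigma/2}=X^*\cap\mathcal C_{\sigma/2}$ and $\widehat C\cap\mathcal C'_{\sigma/2}=\emptyset$.*

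*(b) Every point of $\mathcal C$ is within $\sigma/2$ of $X^*$, and*
$$|\mathcal C[X]\setminus X^*|\le C\exp(-c\,n\lambda_\sigma r^d)\,n\mathbb P(\mathcal C_\sigma).$$

*(c) For $\alpha$ and $v$ as in (a), the dilation $\widehat C^+=\{u\in X:\operatorname{dist}(u,\widehat C)\le\sigma/2\}$ satisfies (1).*

Thus the only points of $\mathcal C$ that PPR misses are those that no walk from the seed can reach. For bounded $f$, part (c) gives a consistent estimator from a graph with $O(n)$ expected edges.

**Remark 1 (comparison with [8]).** Green et al. assume that $f\le\inf_{\mathcal C_\sigma}f-a_0\operatorname{dist}(\cdot,\mathcal C_\sigma)^{\gamma_0}$ on $\mathcal C_{2\sigma}\setminus\mathcal C_\sigma$, and use a fixed radius $r_0\le\sigma/(2d)$. Take $\lambda_\sigma=\inf_{\mathcal C_\sigma}f$. If $\operatorname{dist}(\mathcal C_\sigma,\mathcal C'_\sigma)>\sigma$, then (A2) holds with $\mathcal U=\mathcal C_{3\sigma/2}$, with $\Upsilon$ depending only on $d$, and with $\theta=\lambda_\sigma-a_0r_0^{\gamma_0}/(\gamma_0+1)$. For convex $\mathcal C$, dropping constants and a logarithm in their favor, the two requirements are
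$$\text{theirs:}\quad\frac\theta{\lambda_\sigma}NH^2\lesssim\Big(\frac{r_0}\sigma\Big)^{d+1},\qquad\qquad\text{ours:}\quad\frac\theta{\lambda_\sigma}N\sqrt H\lesssim1 .$$
We do not need $\mathcal C_\sigma$ to be a Lipschitz image of a convex set, and we do not restrict the seed to an unspecified half of the cluster. On the other hand, our constants are not explicit, we exclude $d=1$, and we bound $f$ from above near the other clusters.

**Remark 2.** The constant $k_c$ in (2) cannot be lowered. If $\limsup n\Lambda_\sigma r^d<k_c$, then with probability tending to one every component meeting $\mathcal C$ has $O(\log n)$ vertices [13, Chapter 10]. The ratio $\Lambda_\sigma/\lambda_\sigma$ may be arbitrarily close to one.

### 3.3 The threshold for consistent recovery

**Theorem 2.** *Assume (A1) and (A2), that $f$ is continuous on $\mathcal C_\sigma$, and that $\mathcal C$ has nonempty interior. Let $r=r_n$.*

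*(a) Suppose that $\liminf n\lambda\nu_dr^d/\log n>1$, that $\mathcal C$ is well-conditioned, and that Algorithm 1 is well-initialized. With probability tending to one, (1) holds for every seed in $\mathcal C[X]$.*

*(b) Suppose that $\limsup n\lambda\nu_dr^d/\log n<1$. With probability tending to one, (1) fails for every seed, every $\alpha$ and every sweep cut $S_\beta$ with $\beta>0$.*

The threshold depends on $f$ only through the level $\lambda$.

### 3.4 Sparsity improves the conditioning

Add the origin to a Poisson process of intensity $t$, and let $D_0$ be its degree in the unit-radius graph. Define
$$\vartheta(t)=\frac{\mathbb E\big[D_0\,\mathbf 1\{\text{the component of }0\text{ is infinite}\}\big]}{\nu_dt}\in[0,1].$$
This is the fraction of edges that lie in an infinite component. It vanishes for $t<k_c$.

**Theorem 3.** *Assume (A1), (A2) and (2), and let $nr^d\to k<\infty$. Fix $\bar\vartheta>\vartheta(k\theta)$. With probability tending to one, the conclusions of Theorem 1 hold with $\kappa$ replaced by $\bar\vartheta\kappa$ in (3). In particular, if $k\theta<k_c$, they hold for $\alpha=c_1r^2/(\sigma^2NH)$ whatever the value of $\kappa$.*

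**Remark 3.** The last statement applies to every cluster of a continuous density whose level set $\{f\ge\lambda\}$ is compact with finitely many components. Take $0<4t\le\operatorname{dist}(\mathcal C,\mathcal C')$ and $\mathcal U=\mathcal C_t$. By compactness, $f\le\theta<\lambda$ on $\mathcal C_{2t}\setminus\mathcal C_t$. Choose $\sigma\le t$ so small that $\lambda_\sigma>\theta$, then $k\in(k_c/\lambda_\sigma,k_c/\theta)$, and then $\delta<k\lambda_\sigma-k_c$.

In the plane there is no infinite component at $k_c$ [1], and $\vartheta$ is upper semicontinuous (Section A.7). So for $d=2$ and any $\kappa$, one may also take $k\theta$ slightly above $k_c$.

## 4 Analysis overview

We treat $p_v/D$ as the solution of an elliptic equation with a point source. A Sobolev inequality on cubes of side comparable to $\sigma$ gives a mean value inequality (Lemma 1). This converts averaged bounds into entrywise ones at a constant cost, in place of the factor $r^{-d}$. A duality argument handles the singularity at the seed, and a cutoff across the moat controls the leakage (Lemma 2).

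To prove the Sobolev inequality, we first show that nearby long paths are connected to one another locally, for any intensity bounded below by $k_c+\delta$ (Lemma 4). This property is not monotone in the point set, so it does not follow by comparison with a homogeneous process. We then show that the irregular parts of the graph have a small effect on average, uniformly in the mean degree (Lemma 5).

## Appendix: Proofs

### A.1 Notation

Put
$$M=\sigma/r,\qquad K=n\lambda_\sigma r^d,\qquad w=K^2M^d,\qquad\chi=1+1/d,\qquad Q(x,t)=x+[-t,t]^d .$$
By the choice of $c_0$ we may assume that $M$ exceeds any given constant. Note that $K\geq k_c$ and $N\ge\nu_d$.

Functions are defined on $X^*$, which is a union of components. Let $\mu(u)=D_u/w$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{p,\mathcal A}$ for the inner product of $L^2(\mu)$ and the norm of $L^p(\mathcal A\cap X^*,\mu)$. Set
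$$P=D^{-1}A,\qquad\mathsf L=M^2(I-P),\qquad\mathsf S\phi=(P\phi^2)^{1/2},$$
$$\mathcal E(\phi,\psi)=\langle\phi,\mathsf L\psi\rangle=\frac{M^2}w\sum_{\{u,y\}}(\phi(u)-\phi(y))(\psi(u)-\psi(y)),$$
where the sum is over edges of $X^*$. Write $\mathcal E(\phi)=\mathcal E(\phi,\phi)$, and $\mathcal E_{\mathcal A}$ when only edges inside $\mathcal A$ are kept. Expanding edge by edge gives
$$\mathcal E(\eta F)=\mathcal E(F,\eta^2F)+\frac{M^2}w\sum_{\{u,y\}}F(u)F(y)(\eta(u)-\eta(y))^2. \tag{5}$$

Call $x\in\mathbb R^d$ *regular* if the following hold, with the constants supplied by Lemma 5.

- **(R1)** $\mu(Q(x,s))\ge c$, $\ \mu(Q(x,4s))\le C$, and $D_u\ge cK/M$ on $X^*\cap Q(x,4s)$.
- **(R2)** For every $\phi$ there is $a\in\mathbb R$ with $\|\mathsf S(\phi-a)\|_{2\chi,Q(x,4s)}\le C\,\mathcal E_{Q(x,8s)}(\phi)^{1/2}$.
- **(R3)** At most $CM^de^{-cK}$ sample points of $Q(x,4s)$ lie outside $X^*$.

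The smoothing $\mathsf S$ is needed at large degree, where the unsmoothed inequality fails for the indicator of a vertex.

All neighbors of a vertex in $Q(x,3s)$ lie in $Q(x,4s)$, so $\|\phi-a\|_{2,Q(x,3s)}\le\|\mathsf S(\phi-a)\|_{2,Q(x,4s)}$. Hence, at a regular point and with the same $a$,
$$\|\phi-a\|_{2,Q(x,3s)}\le C\,\mathcal E_{Q(x,8s)}(\phi)^{1/2}. \tag{6}$$
This and (R1) give $|a|\le C(\mathcal E(\phi)^{1/2}+\|\phi\|_2)$, and therefore
$$\|\mathsf S\phi\|_{2\chi,Q(x,4s)}^2\le C\big(\mathcal E(\phi)+\|\phi\|_2^2\big). \tag{7}$$

### A.2 Entrywise bounds on the PPR vector

This section is deterministic.

**Lemma 1.** *Let $x$ be regular. If $\phi\ge0$, and $\mathsf L\phi\le\phi$ on $Q(x,3s)$, then $\phi\le C\|\phi\|_{2,Q(x,3s)}$ on $Q(x,s)$.*

*Proof.* We run Moser's iteration for finitely many steps. Let $q_j=2\chi^{j-1}$, and let $J$ be the first index with $q_J\ge\log M$. Put $t_1=3s$, $t_{j+1}=t_j-s/(2j^2)-2r$, and $Q_j=Q(x,t_j)$. Since $J\le C\log\log M$, for large $M$ we have $t_J\ge s+r$ and $q_J\le M$.

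For $j\le J$ let $F=\phi^{q_j/2}$. On $Q(x,3s)$ we have $P\phi\ge(1-M^{-2})\phi$, so Jensen's inequality gives $PF\ge(1-q_jM^{-2})F$. On that cube, therefore,
$$\mathsf LF\le q_jF,\qquad F\le2\,\mathsf SF .$$

For $j<J$, take $\eta$ with values in $[0,1]$, equal to $1$ on $Q(x,t_{j+1}+r)$ and to $0$ outside $Q(x,t_j-r)$, and changing by at most $Cj^2/M$ along an edge. By (5), $\mathcal E(\eta F)\le C(q_j+j^4)\|F\|_{2,Q_j}^2$. On $Q_{j+1}$ we have $F\le2\,\mathsf S(\eta F)$, so (7) yields
$$\|\phi\|_{q_{j+1},Q_{j+1}}\le\big(C(q_j+j^4)\big)^{1/q_j}\|\phi\|_{q_j,Q_j}.$$
The product of these factors is bounded. Thus $\|\phi\|_{q_J,Q_J}\le C\|\phi\|_{2,Q_1}$.

Finally take $j=J$ and $u\in Q(x,s)$. The degree bound in (R1) gives
$$F(u)^2\le4PF^2(u)\le\frac{4w}{(cK/M)^2}\|F\|_{2,Q_J}^2\le CM^{d+2}\|F\|^2_{2,Q_J}.$$
Take $q_J$-th roots and use $M^{1/q_J}\le e$. ∎

Now fix a seed $v\in\mathcal C_{\sigma/2}\cap X^*$, and set $g(u)=w\,p_v(u)/D_u$ and $\gamma=2\alpha M^2/(1-\alpha)$. Then $g\ge0$ and $\langle g,1\rangle=1$. The PPR equation becomes $(\gamma+\mathsf L)g=\gamma e_v/\mu(v)$, that is,
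$$\mathcal E(g,\phi)+\gamma\langle g,\phi\rangle=\gamma\phi(v)\qquad\text{for all }\phi. \tag{8}$$
Let $Y$ be the number of edges of $X^*$ with both ends in $\mathcal M'=\mathcal U_{7\sigma/16}\setminus\mathcal U_{\sigma/16}$.

**Lemma 2.** *Suppose that all points of $s\mathbb Z^d$ in $(\mathcal C\cup\mathcal C')_{3\sigma/4}$ are regular, that $\mu(\mathcal U_{3\sigma/8})\le\frac54V/w$, and that $Y\le\tau wN$. If*
$$\varepsilon=\sqrt{\gamma HN}\qquad\text{and}\qquad\zeta=\sqrt{\tau N/\gamma}$$
*are at most a sufficiently small constant, then (4) holds.*

*Proof.* There are four steps.

1. We extend (6) to the whole cluster.
2. We show by duality that $g$ is close to a constant $m$ on average.
3. We make this estimate entrywise.
4. We bound the leakage, which gives both a lower bound on $m$ and an upper bound near $\mathcal C'$.

**Step 1.** Let $\mathcal N=s\mathbb Z^d\cap\mathcal C_{0.7\sigma}$ and $\mathcal O=\bigcup_{x\in\mathcal N}Q(x,s)$, which contains $\mathcal C_{\sigma/2}$. By (R1) and bounded overlap, $\mu(\mathcal O)\ge c|\mathcal N|\ge cN$. Write $\operatorname{av}\phi$ for the $\mu$-average of $\phi$ over $\mathcal O$. We claim that
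$$\|\phi-\operatorname{av}\phi\|_{2,Q(x,3s)}\le C\sqrt{H\mathcal E(\phi)}\qquad(x\in\mathcal N). \tag{9}$$

Let $a_x$ be the constant in (6). If $x,x'$ are regular and $\|x-x'\|_\infty\le s$, comparing on $Q(x,s)$ gives
$$|a_x-a_{x'}|\le C\big(\mathcal E_{Q(x,8s)}(\phi)^{1/2}+\mathcal E_{Q(x',8s)}(\phi)^{1/2}\big).$$
Rounding a curve to the grid joins any two points of $\mathcal N$ by a chain of at most $CH$ such steps through distinct regular grid points. By Cauchy–Schwarz and bounded overlap, $|a_x-a_{x'}|\le C\sqrt{H\mathcal E(\phi)}$ for all $x,x'\in\mathcal N$. Summing $\|\phi-a_x\|_{1,Q(x',s)}$ over $x'\in\mathcal N$ and dividing by $\mu(\mathcal O)$ gives the same bound for $|\operatorname{av}\phi-a_x|$. This proves (9).

**Step 2.** Let $m=\operatorname{av}g$, so that $0\le m\le C/N$. Let $x_v$ be a grid point nearest to $v$. All grid points of $Q(x_v,7s)$ belong to $\mathcal N$.

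Take $x\in\mathcal N$ and a function $F$ supported in $Q(x,3s)$, with $\|F\|_2\le1$ and with $|F|\le1$ on $Q(x_v,3s)$. Define
$$\widetilde F=F-\frac{\langle F,1\rangle}{\mu(\mathcal O)}\mathbf 1_{\mathcal O},\qquad\psi=\gamma(\gamma+\mathsf L)^{-1}\widetilde F .$$
By (8), $\psi(v)=\langle g,\widetilde F\rangle=\langle g-m,F\rangle$. By (9),
$$\mathcal E(\psi)+\gamma\|\psi\|_2^2=\gamma\langle\psi-\operatorname{av}\psi,F\rangle\le C\gamma\sqrt{H\mathcal E(\psi)}.$$
Thus $\mathcal E(\psi)\le C\gamma^2H$ and $\|\psi\|_2^2\le C\gamma H$. The second bound gives $|\operatorname{av}\psi|\le C\sqrt{\gamma H/N}=C\varepsilon/N$. The first bound and (9) then give $\|\psi\|_{2,Q(x_v,3s)}\le C\varepsilon/N$.

On $Q(x_v,3s)$ we have $\mathsf L|\psi|\le\operatorname{sign}(\psi)\,\mathsf L\psi\le\gamma|\widetilde F|\le C\gamma$. So Lemma 1 applies to $|\psi|+C\gamma$. Since $\gamma\le\varepsilon/N$, it gives $|\psi(v)|\le C\varepsilon/N$.

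Choose $F$ proportional to $\operatorname{sign}(g-m)$ on $Q(x,3s)$, and then proportional to $g-m$ on that cube. We obtain
$$\|g-m\|_{1,Q(x,3s)}\le C\varepsilon/N\qquad(x\in\mathcal N), \tag{10}$$
$$\|g-m\|_{2,Q(x,3s)}\le C\varepsilon/N\qquad(x\in\mathcal N,\ \|x-x_v\|_\infty\ge7s). \tag{11}$$
The second choice is admissible because $F$ then vanishes on $Q(x_v,3s)$.

**Step 3.** Let $\phi=(m-g)_++\gamma m$. Where $g<m$ we have $\mathsf L\phi\le-\mathsf Lg\le\gamma g\le\gamma m$, and elsewhere $\mathsf L\phi\le0$. Hence $\mathsf L\phi\le\phi$ everywhere. Since $(m-g)_+^2\le m|g-m|$, Lemma 1 and (10) give
$$g\ge m-C\sqrt\varepsilon/N\quad\text{on }\mathcal O. \tag{12}$$

Away from $v$ we have $\mathsf L(g-m)_+\le0$. Apply Lemma 1 and (11) at the grid points with $\|x-x_v\|_\infty=7s$. This gives $g\le m_+:=m+C\varepsilon/N$ on $Q(x_v,8s)\setminus Q(x_v,6s)$.

Suppose that the maximum of $g$ outside $Q(x_v,6s)$ is attained at some $u\notin Q(x_v,8s)$. Then $0\le\mathsf Lg(u)=-\gamma g(u)$, so this maximum is zero. In either case,
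$$g\le m_+\le C/N\quad\text{outside }Q(x_v,6s). \tag{13}$$
Note that $Q(x_v,6s)\subseteq\mathcal C_\sigma\subseteq\mathcal U$.

**Step 4.** Let $\eta$ be $0$ on $\mathcal U_{\sigma/8}$, $1$ outside $\mathcal U_{3\sigma/8}$, and linear in $\operatorname{dist}(\cdot,\mathcal U)$ in between. It changes only along edges inside $\mathcal M'$, by at most $4/M$ on each. So $\mathcal E(\eta)\le16Y/w\le16\tau N$.

Take $\phi=\eta^2g$ in (8), and use (5) and (13). This gives $\gamma\|\eta g\|_2^2\le m_+^2\mathcal E(\eta)$, so $\|\eta g\|_2\le C\zeta/N$. If $x$ is a grid point nearest to $u'\in\mathcal C'_{\sigma/2}\cap X^*$, then $x$ is regular, and on $Q(x,3s)$ we have $\eta=1$ and $\mathsf Lg\le0$. By Lemma 1, $g(u')\le C\zeta/N$. Since (A2) gives $V\le CwN$,
$$V\,p_v(u')/D_{u'}=Vg(u')/w\le C\zeta\le1/100 .$$
Outside $X^*$ the vector $p_v$ vanishes. This proves the upper bound in (4).

For the lower bound, let $T=\min(g,m_+)$. By (8), $\mathcal E(T)\le\mathcal E(g,T)\le\gamma m_+$. By (13), $T=g$ on $\mathcal M'$. Taking $\phi=\eta$ in (8),
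$$\gamma\langle g,\eta\rangle=-\mathcal E(T,\eta)\le\sqrt{\gamma m_+\mathcal E(\eta)},$$
and so $\langle g,\eta\rangle\le C\zeta$. Use (13) outside $Q(x_v,6s)$ and (10) inside it:
$$1=\langle g,\eta\rangle+\langle g,1-\eta\rangle\le C\zeta+\tfrac54m_+V/w+C\varepsilon .$$
Together with (12), this gives $Vg/w\ge\frac45-C(\zeta+\sqrt\varepsilon)\ge\frac12$ on $\mathcal O$. ∎

### A.3 Local connectivity

In this section and the next, lengths are measured in units of $r$, and diameters are in $\ell^\infty$. We use the following result of Penrose and Pisztora [14]; see [13, Proposition 10.13].

**Lemma 3.** *Let $t>k_c$. There are $c,C>0$, depending on $t$ and $d$, with the following property. For a Poisson process of intensity $t$ in a cube of side $\ell$, with probability at least $1-Ce^{-c\sqrt\ell}$, the unit-radius graph has a component that comes within distance $1$ of every face, and no other component has diameter exceeding $\sqrt\ell$.*

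We call that component *crossing*. For $R\ge1$, let $E(z,R)$ be the event that the graph induced on $Q(z,21R)$ has two properties.

- **(E1)** Some path starts in $Q(z,R)$ and ends outside $Q(z,20R)$.
- **(E2)** All vertices of $Q(z,2R)$ that are joined by a path to the outside of $Q(z,4R)$ lie in one component.

Partition space into *cells*, which are cubes of side $h=1/(2\sqrt d)$ centered at the points of $h\mathbb Z^d$. Two points in the same cell, or in touching cells, are adjacent.

**Lemma 4.** *For a Poisson process whose intensity is bounded, and is at least $K\ge k_c+\delta$, on $Q(z,21R)$,*
$$\Pr\big(E(z,R)^c\big)\le C\exp(-c\sqrt R-cK).$$

*Proof.* The event holds if every cell contained in $Q(z,21R)$ is occupied. So it fails with probability at most $CR^de^{-cK}$. It suffices to prove the second bound $Ce^{-c\sqrt R}$, since the geometric mean of the two has the required form. For this we may assume that $R$ is large.

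Write the process as a union of independent Poisson processes $\mathcal P_1$, of constant intensity $k_c+\delta/2$, and $\mathcal P_2$, of intensity at least $\delta/2$. Outside an event of probability $Ce^{-c\sqrt R}$, the conclusion of Lemma 3 holds for $\mathcal P_1$ in both $Q(z,R)$ and $Q(z,21R)$. The crossing component $\Gamma$ of the larger cube then contains that of the smaller, which gives (E1). Moreover, with $\ell=10\sqrt R$, the component $\Gamma$ contains every connected subgraph of $\mathcal P_1\cap Q(z,21R)$ of diameter at least $\ell-2$. Call such subgraphs *long*.

*One attempt to reach a long subgraph.* Let $y$ be a corner of a cube of side $\ell$ inside $Q(z,21R)$. We claim that, with probability at least a constant $p_0>0$, the points in the interior of this cube join $y$ to a long subgraph.

Take nested cubes with corner $y$ whose sides double from a value in $[\ell_0,2\ell_0)$ up to $\ell$. If the constant $\ell_0$ is large, then with probability at least $1/2$ the conclusion of Lemma 3 holds for $\mathcal P_1$ in all of them. Each crossing component is then contained in the next, and the last is long. Divide the smallest cube into boundedly many subcubes of Euclidean diameter at most $1/2$. Independently of $\mathcal P_1$, and with probability bounded below, $\mathcal P_2$ occupies all of them. This joins $y$ to the first crossing component and proves the claim.

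*Repeated attempts.* Fix a cell meeting $Q(z,2R)$. Let $t_i=3R+i(\ell+2)$ and $I=\lfloor R/(\ell+2)\rfloor$. Reveal both processes in $Q(z,t)$ as $t$ increases. For $0\le i<I$, let $T_i$ be the first $t\in[t_i,t_i+1]$ at which a path inside $Q(z,t)$ joins the cell to a vertex $y_i\in\partial Q(z,t)$. Put $T_i=\infty$ if there is no such $t$.

If a path leads from the cell to the outside of $Q(z,4R)$, then every $T_i$ is finite. Indeed, its first vertex at $\ell^\infty$-distance at least $t_i$ from $z$ supplies an admissible $t$.

Each $T_i$ is a stopping time. When it is finite, choose a cube of side $\ell$ with corner $y_i$ whose interior misses $Q(z,T_i)$. This cube lies in $Q(z,t_{i+1})$. By the strong Markov property, the attempt in it succeeds with conditional probability at least $p_0$, and the outcome is known by time $t_{i+1}$. So the probability that all $T_i$ are finite and all attempts fail is at most $(1-p_0)^I\le e^{-c\sqrt R}$.

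Take a union bound over the at most $CR^d$ cells. Except with probability $Ce^{-c\sqrt R}$, every vertex considered in (E2) is joined to $\Gamma$. ∎

### A.4 Regularity

We first explain how to pass from a Poisson process of intensity $nf$ to the sample. Let $p=\mathbb P(\mathcal A)<1$. On configurations of $j$ points, the density of the law of $\mathcal A[X]$ with respect to the Poisson law on $\mathcal A$ is
$$\frac{\Pr(\operatorname{Poi}(n(1-p))=n-j)}{\Pr(\operatorname{Poi}(n)=n)}\le\frac C{\sqrt{1-p}} . \tag{14}$$
Bounds on the probability of events determined by the points in $\mathcal A$ therefore transfer, up to a factor independent of $n$.

**Lemma 5.** *Under (A1) and (2), each fixed $x\in(\mathcal C\cup\mathcal C')_{3\sigma/4}$ is regular with probability at least $1-b/n$.*

*Proof.* We define an event that depends only on the points in $Q(x,8s)$ and implies regularity. This cube has $\mathbb P$-measure less than one, so by (14) we may work with a Poisson process. In units of $r$, its intensity on the cube is between $K$ and $CK$, and $s=M/(40\sqrt d)$. Since $KM^d=n\lambda_\sigma\sigma^d$, a failure probability of $C/(KM^d)$ suffices.

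**Step 1: local scales.** Let $Z$ be the set of centers of cells meeting $Q(x,4s)$. It is a lattice box with sides comparable to $M$. Below, $R$ ranges over $1,2,4,\dots,R^*$, where $R^*$ is the power of two in $[s/18,s/9)$.

By Lemma 4, $E(z,R^*)$ holds for all $z\in Z$, except with probability $C/(KM^d)$. On this event, let $R(z)$ be the least $R$ such that $E(z,R),E(z,2R),\dots,E(z,R^*)$ all hold.

By (E2) at scale $2R$, the paths given by (E1) at scales $R$ and $2R$ are connected. The path at scale $R^*$ has diameter at least $19R^*\ge s$, so all these paths lie in $X^*$. Conversely, since $8R^*<s$, no component of $X^*$ fits inside $Q(z,4R^*)$. With (E2) at scale $R(z)$, we obtain three facts.

- **(F1)** $X^*$ meets $Q(z,R(z))$.
- **(F2)** Any two vertices of $X^*\cap Q(z,2R(z))$ are joined by a path inside $Q(z,21R(z))$.
- **(F3)** A component outside $X^*$ that meets the cell of $z$ is contained in $Q(z,4R(z))$.

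**Step 2: weights.** Call $z$ *good* if $R(z)=1$ and every cell contained in $Q(z,21)$ has between half and twice its expected number of points. Otherwise call it *bad*. If $z$ is good, these cells have between $cK$ and $CK$ points each, and by (F1) all these points are in $X^*$.

Let $n(z)$ be the number of points in $Q(z,21R(z))$. Put $\omega(z)=1$ for good $z$, and $\omega(z)=(1+K)R(z)(1+n(z))$ for bad $z$. We claim that, except with probability $C/(KM^d)$,
$$\sum_{z\text{ bad}}\omega(z)^{3d^2}\le CM^de^{-cK}. \tag{15}$$

For $R\ge2$ let $B_{z,R}=E(z,R/2)^c$. Let $B_{z,1}$ be the event that one of the cell counts above is out of range. Writing $n_R(z)$ for the number of points in $Q(z,21R)$, set
$$\xi_{z,R}=\big((1+K)R(1+n_R(z))\big)^{3d^2}\mathbf 1_{B_{z,R}} .$$
The left side of (15) is at most $\sum_{z,R}\xi_{z,R}$.

Moments of $n_R(z)$ are polynomial in $K$ and $R$. So Lemma 4, the Poisson tail bound and Cauchy–Schwarz give $(\mathbb E\xi_{z,R}^2)^{1/2}\le Ce^{-c'\sqrt R-c'K}$ for a constant $c'>0$. For fixed $R$, each $\xi_{z,R}$ is independent of all but $CR^d$ of the others. Summing over $R$, the total has mean at most $CM^de^{-c'K}$ and standard deviation at most $CM^{d/2}e^{-c'K}$. Chebyshev's inequality gives (15) with $c=c'/2$, with failure probability $CM^{-d}e^{-c'K}\le C/(KM^d)$.

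The rest of the proof is deterministic.

**Step 3: (R1) and (R3).** Points outside $X^*$ lie in bad cells, so (15) gives (R3). The degrees in the cell of $z$ sum to at most $CK^2\omega(z)^2$, so $\mu(Q(x,4s))\le C$.

In a good cell the degrees are at least $cK$. If some cell is bad, then $K\le\omega(z)\le CM$ by (15), and every vertex of $X^*$ has degree at least $1\ge cK/M$.

By (15), at least half of the sites in $Q(x,s/2)$ have $\omega(z)\le C$. For each of them, the degrees in $X^*\cap Q(z,C)$ sum to at least $cK^2$. This is clear if $z$ is good. If $z$ is bad, then $K$ and $R(z)$ are at most $C$, and it follows from (F1). Bounded overlap now gives $\mu(Q(x,s))\ge c$.

**Step 4: (R2).** Let $\hat\phi(z)$ be the unweighted mean of $\phi$ over the vertices of $X^*$ in the cell of $z$. If there are none, use the value at a vertex of $X^*$ nearest to $z$ in $\ell^\infty$. Let $e(z)$ be the sum of $(\phi(u)-\phi(y))^2$ over edges of $X^*$ inside $Q(z,21R(z))$, and put $\Theta(z)=\omega(z)\sqrt{e(z)}/K$.

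For a lattice neighbor $z'$ of $z$, and for $u\in X^*$ in the cell of $z$, we claim that
$$|\hat\phi(z')-\hat\phi(z)|\le C\Theta(z),\qquad\mathsf S(\phi-\hat\phi(z))(u)\le C\Theta(z). \tag{16}$$

If $z$ is bad, all vertices involved lie in $X^*\cap Q(z,2R(z))$, by (F1). By (F2) and Cauchy–Schwarz along a path, their values differ by at most $\sqrt{n(z)e(z)}\le\Theta(z)$.

If $z$ is good, each nearby cell is a clique of size comparable to $K$, and touching cells are completely joined. So the means of touching cells differ by at most $C\sqrt{e(z)}/K$, and the squared deviations from the mean within a cell sum to at most $Ce(z)/K$. Hence $\sum_{y\sim u}(\phi(y)-\hat\phi(z))^2\le Ce(z)/K$. Dividing by $D_u\ge cK$ proves (16).

A given edge contributes to $e(z)$ for at most $CR^d$ sites with $R(z)=R$. Since $\omega(z)\ge R(z)$,
$$\sum_{z\in Z}\frac{e(z)}{\omega(z)^{d+1}}\le CK^2M^{d-2}\mathcal E_0,\qquad\text{where }\mathcal E_0=\mathcal E_{Q(x,8s)}(\phi).$$
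Write $|F|_p=(M^{-d}\sum_{z\in Z}|F(z)|^p)^{1/p}$, and let $q=2d/(d+1)$ and $q^*=2d/(d-1)$. By Hölder's inequality and (15),
$$|\Theta|_q\le\big|\omega^{(d+3)/2}\big|_{2d}\,\big|\Theta\,\omega^{-(d+3)/2}\big|_2\le C\mathcal E_0^{1/2}/M .$$

We have $1\le q<d$ and $1/q-1/q^*=1/d$. The Sobolev–Poincaré inequality on a lattice box states that $|\hat\phi-a|_{q^*}\le CM|\nabla\hat\phi|_q$, where $a$ is the mean of $\hat\phi$ on $Z$ and $\nabla$ denotes nearest-neighbor differences. Monotonicity of the unnormalized $\ell^p$ norms gives $|\Theta|_{q^*}\le M|\Theta|_q$. By (16), the function $G=|\hat\phi-a|+\Theta$ therefore satisfies $|G|_{q^*}\le C\mathcal E_0^{1/2}$.

Also by (16), $\mathsf S(\phi-a)\le CG(z)$ on the cell of $z$. Since $1/d^2+2\chi/q^*=1$,
$$\|\mathsf S(\phi-a)\|^{2\chi}_{2\chi,Q(x,4s)}\le CM^{-d}\sum_z\omega(z)^2G(z)^{2\chi}\le C|\omega^2|_{d^2}|G|_{q^*}^{2\chi}\le C\mathcal E_0^{\chi}.$$
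This is (R2). ∎

### A.5 Proof of Theorem 1

By (A1) and $\int f=1$, the set $(\mathcal C\cup\mathcal C')_{3\sigma/4}$ contains finitely many points of $s\mathbb Z^d$. By Lemma 5, all are regular with probability at least $1-b/n$.

Consider the number of edges inside a fixed set on which $f$ is bounded. It is a U-statistic with variance $O(n^2r^d+n^3r^{2d})$, which is $O(n^3r^{2d})$ by (2). So it deviates from its mean by a fixed multiple of $n^2r^d$ with probability $O(1/n)$. Apply this to $\mathcal U_{\sigma/2}$, where the mean is $V/2\asymp n^2r^d$, and to $\mathcal M$, where the mean is at most $\frac12\nu_dn^2\theta^2r^d\nu(\mathcal M)$. With probability at least $1-b/n$,
$$\mu(\mathcal U_{3\sigma/8})\le\tfrac54V/w,\qquad Y\le\tau wN,\quad\text{where }\tau=\nu_d\Upsilon(\theta/\lambda_\sigma)^2 .$$

Under (3) we have $2\alpha M^2\le\gamma\le4\alpha M^2$, so $\varepsilon^2\le4c_1$ and $\zeta^2\le\nu_d\Upsilon/(2C_1)$. For small $c_1$ and large $C_1$, Lemma 2 gives (4), simultaneously for all admissible $\alpha$ and $v$. Since $p_v$ is supported in $X^*$, part (a) follows.

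By (R1), $X^*$ meets $Q(x,s)$ for the grid point $x$ nearest to any given point of $\mathcal C$. This gives the first claim of (b). The second follows by summing (R3) over at most $CN$ cubes covering $\mathcal C$, because $n\mathbb P(\mathcal C_\sigma)\ge KM^dN$. Part (c) follows from (a) and (b). ∎

### A.6 Proof of Theorem 2

(a) By Theorem 1, it suffices to show that $\mathcal C[X]\subseteq X^*$ with probability tending to one. As $X^*$ increases with $r$, we may take $n\lambda\nu_dr^d=(1+\epsilon)\log n$ for a fixed $\epsilon>0$.

Cover $\mathcal C$ by finitely many of the cubes in Lemma 5. By Lemma 4, (14) and a union bound, with probability tending to one $R(z)\le\log^3n$ at all their sites. By (F3), any component outside $X^*$ that meets $\mathcal C$ then has $\ell^\infty$-diameter at most $8r\log^3n$.

In such a component, take vertices $y_-$ and $y_+$, possibly equal, with the least and greatest first coordinate. The open half-balls of radius $r$ to the left of $y_-$ and to the right of $y_+$ are disjoint and contain no sample point. They lie within $o(1)$ of $\mathcal C$, so by continuity their total probability is at least $(\lambda-o(1))\nu_dr^d$. The expected number of pairs with these properties is at most
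$$n\big(1+O(nr^d\log^{3d}n)\big)\exp\big(-(n-2)(\lambda-o(1))\nu_dr^d\big)=n^{-\epsilon+o(1)},$$
which tends to zero.

(b) We show that $\mathcal C$ contains at least two isolated vertices with probability tending to one. One of them differs from the seed, and so receives no PPR mass. By monotonicity we may take $n\lambda\nu_dr^d=(1-\epsilon)\log n$ with $0<\epsilon<1$.

There is a ball in $\mathcal C$, of $\mathbb P$-measure less than one, on which $\lambda\le f\le(1+\epsilon/2)\lambda$. If $f=\lambda$ throughout $\mathcal C$, take any small ball in its interior. Otherwise, since $f=\lambda$ on $\partial\mathcal C$ and $\mathcal C$ is connected, $f$ takes a value in $(\lambda,(1+\epsilon/2)\lambda)$ at some point of $\mathcal C$. A small ball around that point will do.

Choose $\epsilon'>0$ with $(1+\epsilon')^d(1+\epsilon/2)(1-\epsilon)\le1-\epsilon/4$. Pack the ball with order $n/\log n$ disjoint balls of radius $(1+\epsilon')r$. Under the Poisson law, each of them independently has probability at least $n\lambda\nu_d(\epsilon'r)^dn^{-1+\epsilon/4}$ of containing exactly one point, lying within $\epsilon'r$ of its center. Such a point is isolated. The expected number of successes is at least of order $n^{\epsilon/4}$, so there are at least two with probability tending to one. By (14), the same holds for the sample. ∎

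### A.7 Proof of Theorem 3

Only the bound on $Y$ changes. Define $\vartheta_\ell(t)$ like $\vartheta(t)$, but with the event that the component of the origin leaves the ball of radius $\ell$ around it. This event depends on a bounded region, so $\vartheta_\ell$ is continuous. Also $\vartheta_\ell\downarrow\vartheta$ as $\ell\to\infty$, which shows that $\vartheta$ is upper semicontinuous. Fix $\ell$ with $\vartheta_\ell(k\theta)<\bar\vartheta$.

Let $Y_\ell$ be the sum of $D_u$ over those $u\in\mathcal M'[X]$ whose component leaves the ball of radius $\ell r$ around $u$. For large $n$ we have $Y\le Y_\ell$, and $Y_\ell$ is an increasing function of the points in $\mathcal M$ alone. By (14) and monotonicity, it suffices to bound $Y_\ell$ for a Poisson process of constant intensity $n\theta$ on $\mathcal M$. The Mecke formula gives
$$\mathbb EY_\ell=\nu_dn^2\theta^2r^d\,\nu(\mathcal M')\,\vartheta_\ell(n\theta r^d).$$

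Grouping by cells writes $Y_\ell$ as a sum of $O(n)$ terms with bounded second moments and a bounded range of dependence. So its variance is $O(n)$, while $wN\asymp n$. By Chebyshev's inequality, with probability tending to one,
$$Y\le\bar\vartheta\,\nu_d\Upsilon(\theta/\lambda_\sigma)^2wN .$$
The proof of Theorem 1 now applies with $\bar\vartheta\tau$ in place of $\tau$.

If $k\theta<k_c$, then $\vartheta(k\theta)=0$, and we may choose $\bar\vartheta>0$ with $C_1\bar\vartheta\kappa\le c_1$. ∎
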